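# Optimal Uncertainty Bounds in Reproducing Kernel Hilbert Spaces: A One-Inequality Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case value of an unknown function at a query point is studied, given a bound on its reproducing kernel Hilbert space norm and finitely many samples with bounded noise. Scharnhorst, Maddalena, Jiang and Jones showed that this value is attained and equals the optimum of a finite quadratically constrained linear program. We give a short, self-contained proof of their theorem. One application of the Cauchy–Schwarz inequality shows that the two problems have the same set of achievable objective values, whether or not the query point has been sampled. No orthogonal decomposition, representer theorem or minimum-norm interpolation theorem is invoked.

## I. Introduction

We consider the task of bounding an unknown function at a given location from noisy samples and a bound on its norm in a reproducing kernel Hilbert space (RKHS). For exact samples, sharp bounds are classical in approximation theory [1], [2]. For bounded noise, closed-form bounds around specific regression models were derived in [3]. The optimal bounds were then obtained by Scharnhorst, Maddalena, Jiang and Jones [4], whose main theorem identifies the infinite-dimensional worst-case problem with a finite convex program.

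Two routes to such reductions appear in the literature. The first, taken in [4], follows the representer theorem [5], [6] and splits the RKHS into a finite-dimensional subspace and its orthogonal complement. Representer arguments also underlie the later reductions for other noise models in [7]–[9]. The second route quotes the minimum-norm property of kernel interpolants, as in [3, Proposition 1] and in the confidence bands of Csáji and Horváth [10].

**Contributions:** We prove [4, Theorem 1] at full strength, including attainment and the case of a sampled query point. The proof consists of one displayed chain, which transfers feasibility in both directions, followed by maximizing a coordinate over a compact set of vectors. Its ingredients are classical and are credited in Section IV. The contribution is the shorter derivation.

**Relevance for automatic control:** A robust design needs to know that the true system lies inside the computed envelope. It is also useful to know that the envelope cannot be tightened without further information. These two guarantees are the two directions of the proof below.

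**Notation:** For a finite set $Z$, vectors in $\mathbb{R}^Z$ are indexed by the points of $Z$. We write $f|_Z$ for the vector of values of $f$ on $Z$, and $v|_X$ for the subvector of $v$ indexed by $X\subseteq Z$. The matrix $K_{ZZ}$ has entries $k(z,z')$, $z,z'\in Z$. The column $K_{Xx}$ has entries $k(z,x)$, $z\in X$, and $K_{xX}=K_{Xx}^\top$.

## II. Preliminary: Kernels and finite expansions

Let $k:\Omega\times\Omega\to\mathbb{R}$ be a symmetric kernel that is positive-definite, meaning that $K_{ZZ}\succ0$ for every finite non-empty $Z\subseteq\Omega$. Its RKHS $\mathcal H$ is the Hilbert space of functions on $\Omega$ that contains every $k(z,\cdot)$ and has the reproducing property $\langle f,k(z,\cdot)\rangle_{\mathcal H}=f(z)$.

For a finite expansion $s=\sum_{z\in Z}\alpha_z k(z,\cdot)$ and any $f\in\mathcal H$, linearity gives

$$
s|_Z=K_{ZZ}\,\alpha,\qquad \langle f,s\rangle_{\mathcal H}=\alpha^\top f|_Z. \tag{1}
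$$

Nothing else about RKHSs will be needed.

## III. Optimal bounds through one inequality

This section recalls the two problems of [4] and proves their equivalence. Some by-products of the argument follow.

Let $\Omega\subset\mathbb{R}^n$ be compact, and let $X=\{x_1,\dots,x_d\}\subseteq\Omega$ consist of distinct inputs. A ground-truth $f^\star\in\mathcal H$ is measured $n_i\ge1$ times at $x_i$, giving

$$
y_{i,j}=f^\star(x_i)+\delta_{i,j},\qquad j=1,\dots,n_i .
$$

**Assumption 1.** A constant $\bar\delta$ is given with $|\delta_{i,j}|\le\bar\delta$ for all $i,j$.

**Assumption 2.** A constant $\Gamma$ is given with $\|f^\star\|_{\mathcal H}\le\Gamma$.

Stack the outputs into a vector $\mathsf y$. Let $\Lambda$ be the matrix that repeats the $i$-th entry of a vector $n_i$ times, so that $\|\Lambda c-\mathsf y\|_\infty=\max_{i,j}|c_i-y_{i,j}|$.

For a query point $x\in\Omega$, the worst-case problem $\mathbb P0$ is

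$$
\mathrm F(x)=\sup_{f\in\mathcal H}\big\{f(x):\ \|f\|_{\mathcal H}\le\Gamma,\ \|\Lambda f|_X-\mathsf y\|_\infty\le\bar\delta\big\}. \tag{2}
$$

For $x\notin X$, the finite program $\mathbb P1$ is

$$
\begin{aligned}
\mathrm C(x)=\max_{c\in\mathbb{R}^d,\ c_x\in\mathbb{R}}\quad & c_x\\
\text{subj. to}\quad &
\begin{bmatrix}c\\ c_x\end{bmatrix}^\top
\begin{bmatrix}K_{XX}&K_{Xx}\\ K_{xX}&k(x,x)\end{bmatrix}^{-1}
\begin{bmatrix}c\\ c_x\end{bmatrix}\le\Gamma^2,\\
&\|\Lambda c-\mathsf y\|_\infty\le\bar\delta .
\end{aligned} \tag{3}
$$

For $x=x_i\in X$, it is replaced by $\mathbb P1'$:

$$
\mathrm C(x_i)=\max_{c\in\mathbb{R}^d}\big\{c_i:\ c^\top K_{XX}^{-1}c\le\Gamma^2,\ \|\Lambda c-\mathsf y\|_\infty\le\bar\delta\big\}.
$$

Put $Z=X\cup\{x\}$, a set of $d+1$ or $d$ points, and $K=K_{ZZ}$. Then both $\mathbb P1$ and $\mathbb P1'$ maximize the coordinate $v_x$ over

$$
V=\big\{v\in\mathbb{R}^Z:\ v^\top K^{-1}v\le\Gamma^2,\ \|\Lambda v|_X-\mathsf y\|_\infty\le\bar\delta\big\}. \tag{4}
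$$

**Theorem 1 (Finite-dimensional equivalence [4]):** *For every $x\in\Omega$, the supremum in $\mathbb P0$ is attained in $\mathcal H$, and $\mathrm F(x)=\mathrm C(x)$.*

**Proof.** For $v\in\mathbb{R}^Z$, let $s_v=\sum_{z\in Z}(K^{-1}v)_z\,k(z,\cdot)$. By (1), $s_v|_Z=v$, and $\langle f,s_v\rangle_{\mathcal H}=v^\top K^{-1}v$ for every $f\in\mathcal H$ with $f|_Z=v$, including $s_v$ itself. For every such $f$, the Cauchy–Schwarz inequality therefore gives

$$
v^\top K^{-1}v=\|s_v\|_{\mathcal H}^2=\langle f,s_v\rangle_{\mathcal H}\le\|f\|_{\mathcal H}\,\|s_v\|_{\mathcal H}. \tag{5}
$$

The objective and the data constraint depend only on the values on $Z$, so only the norm constraints need checking.

- If $v\in V$, then $\|s_v\|_{\mathcal H}\le\Gamma$ by (5). Thus $s_v$ is feasible for $\mathbb P0$, with $s_v(x)=v_x$.
- If $f$ is feasible for $\mathbb P0$ and $v=f|_Z$, then (5) gives $\|s_v\|_{\mathcal H}\le\Gamma$, and so $v^\top K^{-1}v\le\Gamma^2$. Thus $v\in V$, with $v_x=f(x)$.

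Hence the two problems have the same set of objective values. The set $V$ is a closed subset of an ellipsoid and contains $f^\star|_Z$, so $v_x$ has a maximizer $\hat v\in V$. The function $s_{\hat v}$ attains $\mathrm F(x)=\mathrm C(x)$. $\square$

**Remark 1 (On the lower bound):** Since the sets of objective values coincide, so do the two minimization problems' values, denoted $\mathrm B(x)$ in [4]. As $V$ is compact and convex, the values at $x$ compatible with the data and the assumptions form exactly the interval $[\mathrm B(x),\mathrm C(x)]$.

**Remark 2 (On the hypotheses):** The proof uses no topology on $\Omega$, and it does not use the completeness of $\mathcal H$. The data constraint may be replaced by $f|_X\in D$ for any closed set $D$ containing $f^\star|_X$. This covers, for instance, energy-bounded noise.

### A. The worst-case functions

Theorem 1 asserts that a maximizer exists. The discussion in [4] also describes maximizers as necessarily being finite kernel expansions. At unsampled locations, this follows from (5) as well.

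**Proposition 1 (Form of the maximizer):** *If $x\notin X$, then $\mathbb P0$ has exactly one maximizer, namely $s_{\hat v}$, and its norm is $\Gamma$.*

**Proof.** See Appendix A.

The condition $x\notin X$ cannot be dropped. Take $\Omega=\{0,1\}$ with $K_{\Omega\Omega}=I$, so that $\mathcal H$ is the Euclidean plane. Let $f^\star=0$, $X=\{0\}$, $\mathsf y=0$, $\bar\delta=1$, $\Gamma=2$ and $x=0$. The constant function $1$ is then a maximizer, but it is not a multiple of $k(0,\cdot)$.

### B. Singular kernel matrices

The works [8], [9] allow kernels that are only positive-semidefinite. The same proof handles them after one additional observation.

**Proposition 2 (Semidefinite kernels):** *Suppose that the kernel matrices are only positive-semidefinite. In (4), restrict $v$ to the range of $K$ and replace $K^{-1}$ by the pseudoinverse $K^+$. Then the supremum in $\mathbb P0$ is attained and equals $\max_{v\in V}v_x$.*

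**Proof.** See Appendix B.

## IV. On the connections with earlier proofs

The proof in [4] has three stages:

1. It splits $\mathcal H$ orthogonally, rewrites $\mathbb P0$ over pairs of functions, and eliminates the orthogonal component using the Pythagorean theorem.
2. It shows that the remaining feasible set of functions is compact.
3. It changes coordinates from functions to weights, and from weights to values.

Here the first stage and its intermediate problems disappear. Compactness is needed only for the explicit set (4), and the third stage reduces to the first equality in (5).

The interpolation route of [3], [10] is the closest to ours. In particular, [10] obtains programs of the type (3) by asking whether the minimum-norm interpolant of the candidate values fits in the norm ball. This route is short because it quotes the theorem that $s_v$ has the least norm among all interpolants of $v$ [2, Theorem 13.2]. That theorem contains the difficulty. Indeed, Theorem 1 applied to exact samples of any $f\in\mathcal H$, with $\bar\delta=0$, $\Gamma=\|f\|_{\mathcal H}$ and $x=x_1$, forces $f|_X$ to be feasible for $\mathbb P1'$. This says

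$$
(f|_X)^\top K_{XX}^{-1}\,f|_X\le\|f\|_{\mathcal H}^2, \tag{6}
$$

which is the minimum-norm property. Every proof of Theorem 1 therefore establishes (6).

The usual derivation of (6) forms the residual $f-s_v$, shows that it is orthogonal to the kernel sections, and applies the Pythagorean theorem. In (5) the residual never appears: the computation of $\|s_v\|_{\mathcal H}$, which is needed in any case, also yields (6). The saving over a fully written-out interpolation argument is this one stage, and it is smaller than the saving over [4].

None of the individual ingredients is new. That evaluation on $Z$ maps the norm ball onto an ellipsoid is the finite case of Aronszajn's restriction theorem [11]. The identity $\langle f,s_v\rangle_{\mathcal H}=\|s_v\|_{\mathcal H}^2$ is standard and is used, for example, after Proposition 1 of [3]. The inequality in (5) is the instance $\alpha=K^{-1}f|_Z$ of

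$$
|\alpha^\top f|_Z|\le\|f\|_{\mathcal H}\sqrt{\alpha^\top K\alpha}, \tag{7}
$$

which is the necessary condition in the moment problem of Riesz and Helly [12]. Choosing a direction in this way to obtain an ellipsoidal bound is also a familiar device; see [9, Corollary 1].

When $\alpha$ is the coordinate vector of $x$, (7) becomes $|f(x)|\le\|f\|_{\mathcal H}\sqrt{k(x,x)}$. This is the data-free estimate that [4] records before formulating $\mathbb P0$. The same estimate, taken in the right direction, gives the quadratic constraint of the optimal bound.

## V. Final remarks and future directions

The finite-dimensional equivalence of [4] was derived from the reproducing property, one Cauchy–Schwarz inequality and the extreme value theorem in Euclidean space. Sampled and unsampled query points were treated together. Since the argument never uses the shape of the noise set, it may also be convenient for non-convex noise descriptions, such as those allowing a bounded number of outliers. For these, the remaining question is how to solve the finite program efficiently.

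## Appendix: Derivations

Neither derivation is needed for Theorem 1.

### A. Proof of Proposition 1

Let $f$ be a maximizer of $\mathbb P0$ and put $v=f|_Z$. By the proof of Theorem 1, $v$ maximizes $v_x$ over $V$. Since $x\notin X$, the coordinate $v_x$ does not enter the data constraint. Hence $v^\top K^{-1}v=\Gamma^2$, for otherwise $v_x$ could be increased.

By (5), $\|s_v\|_{\mathcal H}^2=\langle f,s_v\rangle_{\mathcal H}=\Gamma^2$, and so

$$
\|f-s_v\|_{\mathcal H}^2=\|f\|_{\mathcal H}^2-\Gamma^2\le0 .
$$

Thus $f=s_v$, and every maximizer has norm $\Gamma$. The midpoint of two distinct maximizers would be a maximizer of norm less than $\Gamma$, by the parallelogram law. The maximizer is therefore unique and equals $s_{\hat v}$. $\square$

### B. Proof of Proposition 2

If $Ka=0$, then $\sum_{z\in Z}a_zk(z,\cdot)$ has squared norm $a^\top Ka=0$. By (1), $a^\top f|_Z=0$ for every $f\in\mathcal H$. So $f|_Z$ is orthogonal to the nullspace of the symmetric matrix $K$, and hence lies in its range.

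For $v$ in that range, define $s_v$ with weights $K^+v$. Then $s_v|_Z=KK^+v=v$, and (5) holds with $K^+$ in place of $K^{-1}$. Both feasibility transfers follow as before. Finally, $K^+$ is positive-definite on the range of $K$, so $V$ is compact, and it contains $f^\star|_Z$. A maximizer $\hat v\in V$ thus exists, and $s_{\hat v}$ attains $\mathrm F(x)=\hat v_x$. $\square$
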